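\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage[top=3cm, bottom=3cm, left=3.2cm, right=3.2cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remarks}{Remarks}[section]
\newtheorem{example}{Example}[section]

\newcommand\R{\mathbb{R}}
\newcommand\eps{\varepsilon}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\kav}{\kappa^{\mathrm{av}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{\bf Asymptotically Sharp Constants in the Convergence Rate of Switched Systems with a Weak Quadratic Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Consider a switched system made of finitely many Hurwitz $d\times d$ matrices with a common weak quadratic Lyapunov function, and let $M(\delta)$ be the largest norm of their flows at time $\delta$, in the associated metric. Jouan and Naciri proved that inputs with dwell-time $\delta$ give exponential decay at the rate $\frac12|\ln M(\delta)|/\delta$.

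We show that the factor $\frac12$ is the best one valid in all dimensions, and that for large $d$ the best factor is $\frac12+\frac{\ln d+O(\ln\ln d)}{4\pi d}$. For inputs with average dwell-time $\delta$ no positive factor is valid in all dimensions, and the best one is $\frac{\ln d+O(1)}{\pi d}$.

The improved rates follow from the inequality $|\ln M(t)|\leq 13\,(t/s)^{\pi d}\,|\ln M(s)|$ for $0<s\leq t$, in which $\pi$ cannot be lowered. With an arbitrarily small loss they extend, on compact sets and with $M$ computed from the linearization, to the analytic nonlinear systems considered by Jouan and Naciri.
\end{abstract}

\vskip 0.6cm

\section{Introduction}

Many switched systems come with an energy that no mode increases, but that is not dissipated at every point. Such a weak Lyapunov function does not ensure convergence under arbitrary switching. For Hurwitz matrices and a quadratic energy it does ensure convergence for large classes of inputs \cite{H04,BJ11}, among them the inputs with a dwell-time or an average dwell-time \cite{HM99}. One would then like to read a convergence rate from the individual modes.

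Jouan and Naciri \cite[Theorem 4.1]{JN} obtained such a rate from a single number, the worst contraction factor $M(\delta)$ of a mode during a time $\delta$. For inputs with dwell-time $\delta$ the solutions decay at least at the exponential rate
$$
\kappa\,\frac{|\ln M(\delta)|}{\delta}\qquad\mbox{with }\kappa=\frac12 .
$$
Their proof cuts each switching interval into pieces of length $\delta$ and discards the remainder. This may waste half of the time. For an input with average dwell-time $\delta$ it may waste almost all of it. Three questions follow:
\begin{enumerate}
\item How much must a mode dissipate during a remainder, if only $M(\delta)$ and the dimension $d$ are known?
\item What is the best factor $\kappa_d$ for inputs with dwell-time $\delta$?
\item Is there a positive factor for inputs with average dwell-time $\delta$, and what is the best one, $\kav_d$?
\end{enumerate}
For linear systems we answer the first question by the inequality
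\begin{equation}\label{intro}
|\ln M(s)|\geq \frac1{13}\Big(\frac s\delta\Big)^{\pi d}|\ln M(\delta)|,\qquad 0<s\leq\delta,
\end{equation}
where $\pi$ is optimal. We answer the other two asymptotically: as $d\to\infty$,
$$
\kappa_d=\frac12+\frac{\ln d+O(\ln\ln d)}{4\pi d},\qquad\qquad \kav_d=\frac{\ln d+O(1)}{\pi d}.
$$
Thus the rate of \cite{JN} can be improved in each dimension but not uniformly in the dimension, and its extension to average dwell-time costs a factor of order $d/\ln d$.

We are not aware of earlier work on these constants. The Lyapunov exponent of a given system with dwell-time can be approximated by the methods of \cite{CGPS,MP24}, and Della Rossa and Tanwani \cite{DT25} show that stability for a given dwell-time need not imply stability for the same average dwell-time. The results closest to (\ref{intro}) are of two kinds. Achleitner, Arnold and Carlen \cite{AAC} prove that each mode $B$ satisfies $\norm{e^{tB}}=1-ct^{2m+1}+O(t^{2m+2})$ as $t\to0$, where $c>0$ and $m\leq d-1$ is the hypocoercivity index (see also \cite{TZ26} for small-time expansions of Gramians). The range of validity of this expansion depends on $B$, whereas (\ref{intro}) is uniform. On the other hand there are uniform endpoint and extrapolation inequalities for exponential sums \cite{BE00,E16,Z26}, which concern one solution at a time. They must allow for the growth $e^{cd\sqrt\eps}$ of a Chebyshev polynomial at distance $\eps$ from its interval, and this leads to terms of order $(\ln d/d)^2$ in place of $\ln d/d$. Inequality (\ref{intro}) says that the operator norm has no such edge effect.

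Section \ref{SectionDef} fixes the notation. Inequality (\ref{intro}) is proved in Section \ref{SectionMode} and is turned into convergence rates in Section \ref{SectionRate}. In Section \ref{SectionSlow} we construct the systems which show that these rates are asymptotically sharp, and we compute $\kappa_2$. Section \ref{SectionNonlinear} deals with analytic nonlinear systems whose linearizations are Hurwitz and whose weak Lyapunov function has a positive definite Hessian.

\section{Basic definitions}\label{SectionDef}

\subsection{The switched system}

Theorem 4.1 of \cite{JN} is stated for analytic vector fields of $\R^d$ such that $f(\lambda x)=\lambda f(x)$. Differentiation at $\lambda=0$ shows that these are the linear ones. We therefore consider
$$
\dot x=B_{u(t)}x,\qquad x\in\R^d,\quad u(t)\in\{1,\dots,p\}.
$$
After a linear change of coordinates the common weak quadratic Lyapunov function is the square of the canonical norm $|x|$. We write $\norm{\cdot}$ for the operator norm.

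\begin{definition}
A real matrix $B$ is \emph{admissible} if it is Hurwitz and $B+B^T\leq0$. The switched system is admissible if $B_1,\dots,B_p$ are. We set
$$
\varphi_B(t)=-\ln\norm{e^{tB}},\qquad M(t)=\max_{1\leq i\leq p}\norm{e^{tB_i}}.
$$
\end{definition}

Along a nonzero solution of an admissible mode the norm is analytic, nonincreasing and tends to $0$, so it is strictly decreasing. Hence $\varphi_B$ is positive on $(0,+\infty)$. It is also continuous and superadditive, and therefore increasing.

\subsection{Classes of inputs}

Inputs are right-continuous and have finitely many discontinuities in each bounded interval. The number of discontinuities in $(t,t')$ is denoted by $N(t,t')$, and the transition matrix from time $0$ to time $t$ by $\Phi_u^t$.

\begin{definition}
The input $u$ has \emph{dwell-time} $\delta$ if its discontinuities are at least $\delta$ apart. It has \emph{average dwell-time} $\delta$ if, for some \emph{chatter bound} $N_0>0$,
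$$
\forall\, t'>t\geq0,\qquad N(t,t')\leq N_0+\frac{t'-t}{\delta}.
$$
\end{definition}

\subsection{The optimal constants}

\begin{definition}
Let $\gamma(u)=\liminf_{t\to\infty}\big(-\frac1t\ln\norm{\Phi_u^t}\big)$. We denote by $\kappa_d$ the infimum of
$$
\frac{\delta\,\gamma(u)}{|\ln M(\delta)|}
$$
over all admissible systems in $\R^d$, all $\delta>0$ and all inputs $u$ with dwell-time $\delta$. The constant $\kav_d$ is defined in the same way from the inputs with average dwell-time $\delta$ and any chatter bound.
\end{definition}

In this notation the theorem of Jouan and Naciri gives $\kappa_d\geq\frac12$. Throughout the paper we put
$$
\nu=\pi d,
$$
and the constants implied in asymptotic estimates with respect to $d$ are absolute.

\section{Decay of a single mode}\label{SectionMode}

In this section $B$ is an admissible $d\times d$ matrix. We choose $C$ such that $C^TC=-(B+B^T)$, and for real numbers $t$ and $a<b$ we define
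$$
c(t)=Ce^{tB},\qquad E(t)=e^{tB^T}e^{tB},\qquad W(a,b)=\int_a^b c(t)^Tc(t)\D t=E(a)-E(b).
$$
The Gramian $W(a,b)$ is positive definite because the norm strictly decreases along nonzero solutions. The matrix
$$
K(a,b)=c(a)\,W(a,b)^{-1}c(b)^T
$$
is the reproducing kernel of the space of outputs $t\mapsto c(t)x$ in $L^2(a,b)$, evaluated at the two ends of the interval. The values of this kernel at a single end cannot be bounded in terms of $d$ and $b-a$. The key fact is that $K(a,b)$ can.

\begin{lemma}\label{kernel}
For all $a<b$ one has $\displaystyle\norm{K(a,b)}\leq\frac{\pi d}{2(b-a)}$.
\end{lemma}

\begin{proof}
Let $S=W(a,b)^{-1/2}$, $\tilde c(t)=c(t)S$, $\tilde B=S^{-1}BS$ and $X(s)=\int_a^s\tilde c^{\,T}\tilde c\D t$. Then $K(a,b)=\tilde c(a)\tilde c(b)^T$, $X(b)=I$, and $0<X(s)<I$ for $a<s<b$. Since $\tilde c\,'=\tilde c\tilde B$ we have
\begin{equation}\label{lyap}
\tilde B^TX(s)+X(s)\tilde B=\tilde c(s)^T\tilde c(s)-\tilde c(a)^T\tilde c(a).
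\end{equation}
Fix $s\in(a,b)$. Let $(e_k)$ be an orthonormal basis of eigenvectors of $X(s)$, with eigenvalues $x_k\in(0,1)$. We evaluate (\ref{lyap}) on $e_k$, at time $s$ and at time $b$:
$$
2x_k\,e_k^T\tilde Be_k=|\tilde c(s)e_k|^2-|\tilde c(a)e_k|^2,\qquad
2\,e_k^T\tilde Be_k=|\tilde c(b)e_k|^2-|\tilde c(a)e_k|^2 .
$$
The matrix $\tilde B$ can be eliminated, and we obtain
$$
|\tilde c(s)e_k|^2=(1-x_k)|\tilde c(a)e_k|^2+x_k|\tilde c(b)e_k|^2
\geq2\sqrt{x_k(1-x_k)}\;|\tilde c(a)e_k|\,|\tilde c(b)e_k| .
$$
Let $F(x)=\arcsin\sqrt x$, so that $F'(x)=1/\big(2\sqrt{x(1-x)}\big)$. The decomposition $K(a,b)=\sum_k(\tilde c(a)e_k)(\tilde c(b)e_k)^T$ gives
$$
\norm{K(a,b)}\leq\sum_{k=1}^dF'(x_k)\,|\tilde c(s)e_k|^2=\tr\big(F'(X(s))X'(s)\big)=\frac{\mathrm d}{\mathrm ds}\tr F(X(s)).
$$
This holds for every $s\in(a,b)$, and $\tr F(X(s))$ remains in $[0,\pi d/2]$. Integration with respect to $s$ proves the lemma.
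\end{proof}

When the two ends of the interval move, the inverse Gramian is governed by a hyperbolic system whose only coefficient is $K$. Such equations are classical in the theory of Krein systems \cite{K55}. Together with Lemma \ref{kernel} they limit the growth of the dissipated energy.

\begin{lemma}\label{weak}
For $0<s\leq t$ one has $\displaystyle 1-\norm{e^{tB}}^2\leq8\,(t/s)^{\nu}\big(1-\norm{e^{sB}}^2\big)$.
\end{lemma}

\begin{proof}
The number $\lambda(t)=1-\norm{e^{tB}}^2$ is the smallest eigenvalue of $W(0,t)$. Let $v$ be an eigenvector of $W(0,s)$ for $\lambda(s)$, normalized by $|v|^2=\lambda(t)$. For $\alpha,\beta\geq0$ we write $W$ and $K$ for the matrices attached to the interval $(-\alpha,s+\beta)$, and we set
$$
J(\alpha,\beta)=v^TW^{-1}v,\qquad y(\alpha,\beta)=c(-\alpha)W^{-1}v,\qquad z(\alpha,\beta)=c(s+\beta)W^{-1}v .
$$
The quantity to be bounded is $J(0,0)=\lambda(t)/\lambda(s)$. Differentiation of $W^{-1}$ gives
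\begin{equation}\label{krein}
\partial_\alpha J=-|y|^2,\qquad\partial_\beta J=-|z|^2,\qquad\partial_\beta y=-Kz,\qquad\partial_\alpha z=-K^Ty .
\end{equation}
By Lemma \ref{kernel}, $\norm K\leq k(\alpha+\beta)$, where $k(\tau)=\nu/(2(s+\tau))$ is decreasing. Put $\eps=t-s$ and $h=1/k(0)=2s/\nu$. If $\alpha+\beta\geq\eps$, then
$$
W\geq W(-\alpha,t-\alpha)=e^{-\alpha B^T}W(0,t)e^{-\alpha B}\geq\lambda(t)E(-\alpha)\geq\lambda(t)I .
$$
Consequently
\begin{equation}\label{top}
0\leq J(\alpha,\beta)\leq1\qquad\mbox{for }\alpha+\beta\geq\eps .
\end{equation}

We first estimate $y$ and $z$ in mean square. Let $\bar y(\alpha,\beta)$ and $\bar z(\alpha,\beta)$ be their $L^2$ norms on the square $[\alpha,\alpha+h]\times[\beta,\beta+h]$. Let $Z(\tau)$ be the maximum of $\max\{\bar y,\bar z\}$ on the segment $\{\alpha,\beta\geq0,\ \alpha+\beta=\tau\}$. The first two equations of (\ref{krein}) and (\ref{top}) show that $Z(\eps)^2\leq h$. For $\alpha+\beta=\tau\leq\eps$ the third equation and Minkowski's inequality give
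$$
\bar y(\alpha,\beta)\leq\bar y(\alpha,\beta+\eps-\tau)+\int_0^{\eps-\tau}k(\tau+\sigma)\,\bar z(\alpha,\beta+\sigma)\D\sigma .
$$
The fourth equation gives the symmetric inequality for $\bar z$. Hence $Z(\tau)\leq\sqrt h+\int_\tau^\eps k(\sigma)Z(\sigma)\D\sigma$, and by Gronwall's lemma
\begin{equation}\label{gronwall}
Z(\tau)^2\leq h\Big(\frac t{s+\tau}\Big)^\nu,\qquad0\leq\tau\leq\eps .
\end{equation}

We now go back to the line $\alpha=0$. Since $\norm K\leq1/h$, the fourth equation implies $|z(0,\beta)|\leq|z(\alpha,\beta)|+\frac1h\int_0^h|y(\alpha',\beta)|\D\alpha'$ for $0\leq\alpha\leq h$. Averaging over $\alpha$ and using the Cauchy--Schwarz inequality we get
$$
|z(0,\beta)|^2\leq\frac1h\int_0^h\big(|y(\alpha,\beta)|+|z(\alpha,\beta)|\big)^2\D\alpha .
$$
For each integer $n$ with $0\leq nh\leq\eps$ we integrate over $nh\leq\beta\leq(n+1)h$ and apply (\ref{gronwall}):
$$
J(0,nh)-J(0,(n+1)h)\leq\frac{4Z(nh)^2}h\leq4\Big(\frac ts\Big)^\nu\Big(1+\frac{2n}\nu\Big)^{-\nu}.
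$$
As $\nu\geq3$, comparison with an integral gives $\sum_{n\geq0}(1+2n/\nu)^{-\nu}\leq1+\frac\nu{2(\nu-1)}\leq\frac74$. Summing over $n$ and using (\ref{top}) at the last point, we find $J(0,0)\leq1+7(t/s)^\nu\leq 8(t/s)^\nu$.
\end{proof}

Lemma \ref{weak} says little about $\varphi_B(t)$ once $\norm{e^{tB}}$ is small. In that regime the solutions can be treated one by one. The next proof combines the dimension with translation invariance, as is done for the pointwise Nikolskii inequality of \cite{BE00}.

\begin{lemma}\label{strong}
If $0<s\leq t$ and $\varphi_B(s)\geq\frac12$, then $\varphi_B(t)\leq(t/s)^{3d}\varphi_B(s)$.
\end{lemma}

\begin{proof}
For a fixed $\rho\in(0,1)$ and for $\tau\geq0$ let
$$
G(\tau)=\rho I+(1-\rho)E(\tau),\qquad g(\tau)=\tr\big(c(\tau)G(\tau)^{-1}c(\tau)^T\big).
$$
We have $(\ln\det G)'=-(1-\rho)g$, $G(0)=I$ and $G(+\infty)=\rho I$. Therefore $\int_0^\infty g=d\ln(1/\rho)/(1-\rho)$. Moreover
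$$
g(\tau)=\tr\Big(C\big(\rho E(-\tau)+(1-\rho)I\big)^{-1}C^T\Big)
$$
is nonincreasing, because $E(-\tau)$ is nondecreasing. It follows that for all $x\in\R^d$, $\tau>0$ and $\rho\in(0,1)$,
\begin{equation}\label{nik}
|c(\tau)x|^2\leq g(\tau)\,x^TG(\tau)x\leq\frac{d\ln(1/\rho)}{\tau(1-\rho)}\;x^TG(\tau)x .
\end{equation}

Choose a unit vector $x$ such that $|e^{sB}x|=\norm{e^{sB}}$, and let $\ell(\tau)=-\ln|e^{\tau B}x|$. Given $\tau\geq s$ we apply (\ref{nik}) with $\rho=e^{-2\ell(\tau)}$. Then $|c(\tau)x|^2=2\rho\,\ell'(\tau)$ and $x^TG(\tau)x=\rho(2-\rho)$. Since $\ell(\tau)\geq\frac12$ we obtain
$$
\tau\ell'\leq d\,\ell\,\frac{2-\rho}{1-\rho}=d\Big(2\ell+\frac\ell{e^{2\ell}-1}\Big)\leq d\Big(2\ell+\frac12\Big)\leq3d\,\ell .
$$
Hence $\varphi_B(t)\leq\ell(t)\leq(t/s)^{3d}\ell(s)=(t/s)^{3d}\varphi_B(s)$.
\end{proof}

The two regimes combine into our first main result. Taking the minimum over the modes gives (\ref{intro}).

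\begin{theorem}\label{doubling}
For every admissible $d\times d$ matrix $B$ and all $0<s\leq t$,
$$
\varphi_B(t)\leq13\Big(\frac ts\Big)^{\pi d}\varphi_B(s).
$$
\end{theorem}

\begin{proof}
Assume first that $\varphi_B(t)\leq\frac12$. For $0\leq w\leq1$ one has $(1-e^{-1})w\leq1-e^{-w}\leq w$. Applied to $w=2\varphi_B(t)$ and $w=2\varphi_B(s)$, these inequalities and Lemma \ref{weak} give the result with the constant $8/(1-e^{-1})<13$.

If $\varphi_B(s)\geq\frac12$, Lemma \ref{strong} gives the result with the constant $1$, because $3<\pi$.

Otherwise $\varphi_B(r)=\frac12$ for some $r\in(s,t)$. The first case applies to $(s,r)$ and the second one to $(r,t)$, and we multiply the two inequalities.
\end{proof}

\section{Convergence rate of linear switched systems}\label{SectionRate}

Theorem \ref{doubling} allows us to count the remainders that are discarded in \cite{JN}. The gain is measured by
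$$
\theta_d=\min_{0\leq r\leq1}\Big(1-r+\frac{r^\nu}{13}\Big)\in\Big(0,\frac1{13}\Big].
$$
For $\nu>13$ the minimum is reached at $r=(13/\nu)^{1/(\nu-1)}$ and is equal to $1-r+r/\nu$. Therefore
\begin{equation}\label{theta}
\theta_d=\frac{\ln d+O(1)}{\pi d}.
\end{equation}

\begin{theorem}\label{rate}
Consider an admissible switched system in $\R^d$. Let $\delta>0$ and $M=M(\delta)$. For all $t>0$ the following hold.
\begin{enumerate}
\item For every input, $\norm{\Phi_u^t}\leq M^{\,t/\delta-(1-\theta_d)(N(0,t)+1)}$.
\item If $u$ has average dwell-time $\delta$ and chatter bound $N_0$, then $\norm{\Phi_u^t}\leq M^{\,\theta_dt/\delta-N_0-1}$.
\item If $u$ has dwell-time $\delta$, then $\norm{\Phi_u^t}\leq M^{(t/\delta-2)/(2-\theta_d)}$.
\end{enumerate}
In particular $\kav_d\geq\theta_d>0$ and $\kappa_d\geq1/(2-\theta_d)>\frac12$.
\end{theorem}

\begin{proof}
Let $\tau=n+r$, where $n\geq0$ is an integer and $0\leq r<1$, and put $\psi(\tau)=n+r^\nu/13$. By superadditivity and Theorem \ref{doubling}, each mode satisfies
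$$
\varphi_{B_i}(\tau\delta)\geq n\,\varphi_{B_i}(\delta)+\varphi_{B_i}(r\delta)\geq\psi(\tau)\,|\ln M| .
$$
The discontinuities of $u$ divide $[0,t]$ into $N(0,t)+1$ intervals, whose lengths we denote by $\tau_j\delta$. Thus $\norm{\Phi_u^t}\leq M^{\sum_j\psi(\tau_j)}$.

By the definition of $\theta_d$ we have $\psi(\tau)\geq\tau-(1-\theta_d)$. Summation gives the first assertion, and the second one follows from $N(0,t)\leq N_0+t/\delta$.

For $\tau\geq1$, comparing $\tau$ with $2-\theta_d$ shows that
$$
\psi(\tau)\geq\max\{1,\tau-1+\theta_d\}\geq\frac\tau{2-\theta_d}.
$$
If $u$ has dwell-time $\delta$, only the first and the last of the $\tau_j$ can be smaller than $1$. The sum of the $\tau_j\geq1$ is then at least $t/\delta-2$, which proves the third assertion.
\end{proof}

\section{Systems with slow convergence}\label{SectionSlow}

We now bound the constants from above. Switching between a matrix and its transpose reduces the dwell-time problem to a single mode.

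\begin{lemma}\label{pair}
If $B$ is an admissible $d\times d$ matrix and $\tau\geq\delta>0$, then $\displaystyle\kappa_d\leq\frac{\delta\,\varphi_B(\tau)}{\tau\,\varphi_B(\delta)}$.
\end{lemma}

\begin{proof}
The system $\{B,B^T\}$ is admissible and $|\ln M(\delta)|=\varphi_B(\delta)$. If $u$ applies the two modes alternately for a time $\tau$, then $\Phi_u^{2n\tau}=(e^{\tau B^T}e^{\tau B})^n$. The norm of this symmetric matrix is $e^{-2n\varphi_B(\tau)}$, so that $\gamma(u)\leq\varphi_B(\tau)/\tau$.
\end{proof}

We therefore look for a mode such that $\varphi_B$ is nearly a staircase. The model is a wave that travels around a circle and is slightly damped at one point.

Let $\mathcal T_d$ be the space of real homogeneous polynomials of degree $d-1$ in $(\cos\pi t,\sin\pi t)$, with the scalar product of $L^2(0,1)$. It has dimension $d$, and we identify it with $\R^d$ through an orthonormal basis. Its elements satisfy $y(t+1)=(-1)^{d-1}y(t)$. The operator $Ay=y'$ is therefore skew-symmetric, and $e^{tA}$ is the translation by $t$. With $Ly=y(0)$ we define
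$$
A_\mu=A-\mu L^TL\quad(\mu>0),\qquad\qquad
\Lambda(t)=\min_{y\in\mathcal T_d\setminus\{0\}}\frac{\int_0^ty^2}{\int_0^1y^2}.
$$
For $t>0$ we have $\Lambda(t)>0$ and $\Lambda(1+t)=1+\Lambda(t)$, while $\Lambda(1)=1$. For $t<1$ the computation of $\Lambda(t)$ is the concentration problem of Slepian \cite{S78}. We only need an upper bound, and we take as a test function the window of Saram\"aki \cite{S89}.

\begin{lemma}\label{wave}
The matrices $A_\mu$ are admissible, and $\varphi_{A_\mu}(t)/\mu\to\Lambda(t)$ as $\mu\to0$ for each $t>0$. Moreover
\begin{equation}\label{conc}
\Lambda(1-\eps)\leq5\,(3+\ln d)\,d\eps\,e^{-\pi d\eps}\qquad\mbox{for }\ \frac1d\leq\eps\leq\frac12 .
\end{equation}
\end{lemma}

\begin{proof}
We have $A_\mu+A_\mu^T=-2\mu L^TL\leq0$. An eigenvalue on the imaginary axis would give a nonzero periodic or constant solution, whose norm would be constant. This solution would remain in $\ker L$, so it would be of the form $e^{tA}y$ with $y(t)=Le^{tA}y=0$ for all $t$. This is impossible, and $A_\mu$ is Hurwitz.

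The number $(1-\norm{e^{tA_\mu}}^2)/(2\mu)$ is the minimum of $\int_0^t(Le^{sA_\mu}y)^2\D s$ on the unit sphere. It tends to $\Lambda(t)$ as $\mu\to0$, and so does $\varphi_{A_\mu}(t)/\mu$.

To prove (\ref{conc}) let $\xi=\pi\eps/2$ and $y(t)=U(\cos\pi t/\cos\xi)$, where $U$ is the Chebyshev polynomial of the second kind defined by $U(\cos w)=\sin(dw)/\sin w$. It has degree $d-1$ and the parity of $d-1$, so that $y\in\mathcal T_d$. From $\sin^2(dw)/\sin w=\sum_{j=1}^d\sin((2j-1)w)$ we get
$$
\int_{-1}^1U(x)^2\D x=\sum_{j=1}^d\frac2{2j-1}\leq3+\ln d .
$$
On $[\eps/2,1-\eps/2]$ the variable $x=\cos\pi t/\cos\xi$ decreases from $1$ to $-1$ with speed at least $\pi\tan\xi$. Hence
$$
\int_{\eps/2}^{1-\eps/2}y^2\leq\frac{3+\ln d}{\pi\tan\xi}.
$$
Define $\zeta>0$ by $\cosh\zeta=1/\cos\xi$. Then $\sinh\zeta=\tan\xi$ and $\zeta=\int_0^\xi\mathrm dw/\cos w\geq\xi$. Since $y$ is a combination of $d$ orthonormal exponentials of modulus one, the Cauchy--Schwarz inequality gives
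$$
d\int_0^1y^2\geq y(0)^2=\frac{\sinh^2(d\zeta)}{\sinh^2\zeta}\geq\frac{\sinh^2(d\xi)}{\tan^2\xi}.
$$
The translate of $y$ by $\eps/2$ thus shows that $\Lambda(1-\eps)\leq(3+\ln d)\,d\tan\xi/(\pi\sinh^2(d\xi))$. In the range considered $\tan\xi\leq2\eps$ and $\sinh^2(d\xi)\geq e^{\pi d\eps}/5$, and (\ref{conc}) follows.
\end{proof}

A first consequence is that Theorem \ref{doubling} is sharp, up to an absolute constant, when $s$ is close to $t$.

\begin{theorem}\label{sharp}
There is an integer $d_0$ with the following property. If $d\geq d_0$, $0<s\leq t$ and $\ln(t/s)\leq(d\ln d)^{-1/2}$, then some admissible $d\times d$ matrix $B$ satisfies
$$
\varphi_B(t)\geq\frac1{200}\Big(\frac ts\Big)^{\pi d}\varphi_B(s).
$$
In particular the number $\pi$ in Theorem \ref{doubling} cannot be lowered, whatever absolute constant replaces $13$.
\end{theorem}

\begin{proof}
Let $\eta=\ln(t/s)$. If $\eta<1/d$, then $(t/s)^{\pi d}<200$ and any admissible matrix will do. Otherwise let $m=\lceil\ln d\rceil$, $t_j=e^{-j\eta}$ for $0\leq j\leq m$, and $\eps=1-t_m$. We have $m\eta-m^2\eta^2/2\leq\eps\leq m\eta$. For $d$ large enough it follows that $1/d\leq\eps\leq1/2$ and that $dm\eta^2\leq2$, and (\ref{conc}) gives $\Lambda(t_m)\leq d^2e^{-\pi d\eps}$. Since $\Lambda(t_0)=1$, there is an index $j\geq1$ such that
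$$
\frac{\Lambda(t_j)}{\Lambda(t_{j-1})}\leq\Lambda(t_m)^{1/m}\leq d^{2/m}\,e^{\pi dm\eta^2/2}\,e^{-\pi d\eta}\leq e^{2+\pi}e^{-\pi d\eta}.
$$
As $e^{2+\pi}<200$, Lemma \ref{wave} shows that $B=(t_{j-1}/t)A_\mu$ has the required property for $\mu$ small enough.

For the last assertion take $\eta=(d\ln d)^{-1/2}$. Then $(t/s)^d\to\infty$ as $d\to\infty$.
\end{proof}

We can now determine the asymptotic behaviour of both constants.

\begin{theorem}\label{main}
As $d\to\infty$,
$$
\frac12+\frac{\ln d-O(1)}{4\pi d}\ \leq\ \kappa_d\ \leq\ \frac12+\frac{\ln d+2\ln\ln d+O(1)}{4\pi d},
\qquad\quad\kav_d=\frac{\ln d+O(1)}{\pi d}.
$$
The upper bounds are realized by periodic inputs, with two modes for $\kappa_d$ and three modes for $\kav_d$. In particular $\inf_d\kappa_d=\frac12$ and $\inf_d\kav_d=0$.
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem \ref{rate}, from (\ref{theta}) and from $1/(2-\theta_d)\geq\frac12+\frac14\theta_d$.

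Let $d$ be large and $\eps=(\ln d+2\ln\ln d)/(\pi d)$. By (\ref{conc}) we have $\Lambda(1-\eps)=O(1/d)$. We apply Lemma \ref{pair} to $A_\mu$ with $\delta=1$ and $\tau=2-\eps$, and let $\mu$ tend to $0$:
$$
\kappa_d\leq\frac{\Lambda(2-\eps)}{2-\eps}=\frac{1+\Lambda(1-\eps)}{2-\eps}=\frac12+\frac\eps4+O\Big(\frac1d\Big).
$$

For the average dwell-time let $\delta=1$, $\eta=\ln d/(\pi d)$ and $s=e^{-\eta}$. For large $d$, Theorem \ref{sharp} provides an admissible matrix $B$ such that $\varphi_B(s)\leq200\,\varphi_B(1)/d$. Consider the three modes
$$
B_1=B,\qquad B_2=B^T,\qquad B_3=-\varphi_B(1)\,I .
$$
They satisfy $|\ln M(1)|=\varphi_B(1)$. Given an integer $n\geq1$, let $u$ be the input of period $2n+1$ that alternates $B_1$ and $B_2$ on $2n$ intervals of length $s$, and then applies $B_3$ during the remaining time $T=1+2n(1-s)\leq1+2n\eta$. This input switches $2n+1$ times per period, so it has average dwell-time $1$. The transition matrix over one period is the symmetric matrix $e^{-T\varphi_B(1)}(e^{sB^T}e^{sB})^n$. Therefore
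\begin{equation}\label{avbound}
\frac{\gamma(u)}{|\ln M(1)|}=\frac{2n\,\varphi_B(s)+T\varphi_B(1)}{(2n+1)\,\varphi_B(1)}\leq\frac{200}d+\eta+\frac1{2n+1}.
\end{equation}
The choice $n=d$ gives $\kav_d\leq\eta+O(1/d)$.
\end{proof}

\begin{remarks}
\begin{enumerate}
\item The order $\ln d/d$ is not due to large chatter bounds. Take $n=\lfloor1/(2\eta)\rfloor$ in the last construction. The $k$-th switching time then lies in $[k-1,k]$, so that $N_0=2$ is a chatter bound, and the right-hand side of (\ref{avbound}) is still $O(\ln d/d)$.
\item The proof in \cite{JN} also applies to homogeneous vector fields that are analytic only outside the origin. In that larger class the factor $\frac12$ is already optimal in the plane. In polar coordinates consider the two modes $\dot\vartheta=\pm\pi$, $\dot r=-a_nr\cos^{2n}\vartheta$, where $a_n\cos^{2n}\vartheta$ has mean value $1$. Then $M(1)=e^{-1}$. A solution that goes back and forth between $\vartheta=\pi\eps/2$ and $\vartheta=2\pi-\pi\eps/2$, with $0<\eps<1$, switches every $2-\eps$ time units. The decrease of $\ln r$ between two switches tends to $1$ as $n\to\infty$.
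\end{enumerate}
\end{remarks}

In small dimension the explicit bounds of Theorem \ref{rate} need not be optimal. For $d=2$ they give $\kappa_2\geq0.52$, and the exact value can be computed directly.

\begin{example}
One has
$$
\kappa_2=1-\max_{w\geq\pi}\frac{|\sin w|}w=0.7827\dots
$$
Denote the right-hand side by $\kappa$. In a suitable orthonormal basis an admissible $2\times2$ matrix reads
$$
B=-aI+\begin{pmatrix}b&-q\\ q&-b\end{pmatrix},\qquad0\leq b\leq a .
$$
Let $\sigma$ solve $\sigma''=(b^2-q^2)\sigma$ with $\sigma(0)=0$ and $\sigma'(0)=1$. The matrix $e^{t(B+aI)}=\sigma'I+\sigma(B+aI)$ has norm $\sqrt{1+b^2\sigma^2}+b|\sigma|$, so that
$$
\varphi_B(t)=at-\arsinh\big(b|\sigma(t)|\big).
$$
Let $t\geq\delta$. If $\sigma>0$ on $(0,t)$, then $\varphi_B''=bq^2\sigma(1+b^2\sigma^2)^{-3/2}\geq0$ on that interval, and $\varphi_B(t)/t\geq\varphi_B(\delta)/\delta$. Otherwise $\omega^2=q^2-b^2>0$ and $\sigma(t)=\sin(\omega t)/\omega$ with $\omega t>\pi$, whence
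$$
\frac{\varphi_B(t)}t\geq a\Big(1-\frac{|\sin\omega t|}{\omega t}\Big)\geq\kappa a\geq\kappa\,\frac{\varphi_B(\delta)}\delta .
$$
Summation over the switching intervals gives $\kappa_2\geq\kappa$. For the converse we apply Lemma \ref{pair} with $\omega=1$, $\delta=\pi$ and $\tau$ equal to the maximizing $w$, and we let $a=b$ tend to $0$.
\end{example}

\section{Extension to nonlinear switched systems}\label{SectionNonlinear}

We finally consider $\dot x=f_{u(t)}(x)$ under the assumptions of \cite[Section 5]{JN}:
\begin{enumerate}
\item[(i)] each $f_i$ is analytic, and the origin is globally asymptotically stable for it;
\item[(ii)] an analytic positive definite function $V$ is nonincreasing along all the $f_i$;
\item[(iii)] each matrix $B_i=Df_i(0)$ is Hurwitz;
\item[(iv)] $V$ is proper, with a positive definite Hessian at the origin.
\end{enumerate}
We choose coordinates in which $V(x)=|x|^2+O(|x|^3)$. The quadratic terms of the inequalities $\mathrm dV\cdot f_i\leq0$ show that the linearized system is admissible \cite[Lemma 5.2]{JN}. We denote by $M(\delta)$ its contraction factor, by $\Psi_u^t$ its transition matrix, and by $\Phi_u^t(x)$ the solutions of the nonlinear system.

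\begin{theorem}
Assume (i) to (iv), and let $\delta$, $R$ and $N_0$ be positive. Let $\mathcal U$ be the class of inputs with dwell-time $\delta$ and $0<\kappa<1/(2-\theta_d)$, or let $\mathcal U$ be the class of inputs with average dwell-time $\delta$ and chatter bound $N_0$ and $0<\kappa<\theta_d$. Then there is a constant $\alpha$ such that
$$
\forall u\in\mathcal U,\ \ \forall x\in\{V\leq R\},\ \ \forall t\geq0,\qquad|\Phi_u^t(x)|\leq\alpha\,M(\delta)^{\kappa t/\delta}\,|x| .
$$
This general statement becomes false for $\kappa>\kappa_d$ in the first case, and for $\kappa>\kav_d$ in the second.
\end{theorem}

\begin{proof}
Write $M=M(\delta)$. By Theorem \ref{rate} there is $T>0$ such that $\norm{\Psi_u^T}\leq\frac12M^{\kappa T/\delta}$ for all $u\in\mathcal U$. By Gronwall's lemma $\Phi_u^t(x)=\Psi_u^tx+O(|x|^2)$ as $x\to0$, uniformly in $u$ and in $t\in[0,T]$. Hence there is $r>0$ such that, for $|x|\leq r$ and $u\in\mathcal U$,
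$$
|\Phi_u^T(x)|\leq M^{\kappa T/\delta}|x|\qquad\mbox{and}\qquad|\Phi_u^t(x)|\leq2|x|\quad(0\leq t\leq T).
$$
The class $\mathcal U$ is invariant under time shifts, so iteration proves the estimate for $|x|\leq r$.

Choose $r'\in(0,R)$ such that $\{V\leq r'\}\subset\{|x|\leq r\}$. An input with dwell-time $\delta$ has average dwell-time $\delta$ with chatter bound $1$, so in the first case we may take $N_0=1$. An open interval of length $(N_0+1)\delta$ contains at most $2N_0+1$ discontinuities, and thus a subinterval of length $\delta/2$ on which $u$ is constant. By analyticity $V$ strictly decreases along the nonzero solutions of each $f_i$. By compactness it loses at least a fixed positive amount on each such subinterval that starts in $\{r'\leq V\leq R\}$. All solutions issued from $\{V\leq R\}$ therefore reach $\{V\leq r'\}$ before a time $T_1$ that does not depend on $x$ or $u$. On the compact invariant set $\{V\leq R\}$ we have $|f_i(x)|\leq k|x|$ for some $k$, so $|\Phi_u^t(x)|\leq e^{kT_1}|x|$ for $t\leq T_1$. The estimate follows.

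The last assertion holds because admissible linear systems satisfy (i) to (iv).
\end{proof}

\section{Conclusion}

For Hurwitz matrices with a common weak quadratic Lyapunov function, the contraction of the modes at one time controls their contraction at all shorter times, with the exponent $\pi d$. A weakly damped wave on a circle shows that $\pi$ cannot be lowered. As a result the factor $\frac12$ of Jouan and Naciri can be increased by $(1+o(1))\ln d/(4\pi d)$ and by no more, and the best factor for average dwell-time is equivalent to $\ln d/(\pi d)$.

Two points remain open. Our bounds on $\kappa_d$ differ by a term of order $\ln\ln d/d$, and we do not know whether the constant $13$ of Theorem \ref{doubling} can be replaced by $1$.

\begin{thebibliography}{99}

\bibitem{AAC} F. Achleitner, A. Arnold and E. A. Carlen. The hypocoercivity index for the short time behavior of linear time-invariant ODE systems. arXiv:2109.10784.

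\bibitem{BJ11} M. Balde and P. Jouan. Geometry of the limit sets of linear switched systems. \emph{SIAM J. Control Optim.}, 49, 2011.

\bibitem{BE00} P. Borwein and T. Erd\'elyi. Pointwise Remez- and Nikolskii-type inequalities for exponential sums. \emph{Math. Ann.}, 316, 2000.

\bibitem{CGPS} Y. Chitour, N. Guglielmi, M. Sigalotti and V. Protasov. Switching systems with dwell time: computation of the maximal Lyapunov exponent. arXiv:1912.10214.

\bibitem{DT25} M. Della Rossa and A. Tanwani. Converse Lyapunov results for stability of switched systems with average dwell-time. \emph{ESAIM Control Optim. Calc. Var.}, 31, article 15, 2025.

\bibitem{E16} T. Erd\'elyi. Inequalities for exponential sums. arXiv:1602.02315.

\bibitem{H04} J. P. Hespanha. Uniform stability of switched linear systems: extensions of LaSalle's invariance principle. \emph{IEEE Trans. Automat. Control}, 49, 2004.

\bibitem{HM99} J. P. Hespanha and A. S. Morse. Stability of switched systems with average dwell-time. In \emph{Proc. 38th IEEE Conference on Decision and Control}, pages 2655--2660, 1999.

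\bibitem{JN} P. Jouan and S. Naciri. Convergence rate of nonlinear switched systems. arXiv:1511.01737.

\bibitem{K55} M. G. Krein. Continuous analogues of propositions on polynomials orthogonal on the unit circle. \emph{Dokl. Akad. Nauk SSSR}, 105, 1955.

\bibitem{MP24} T. Mejstrik and V. Yu. Protasov. Stability under dwell time constraints: discretization revisited. arXiv:2402.04795.

\bibitem{S89} T. Saram\"aki. A class of window functions with nearly minimum sidelobe energy for designing FIR filters. In \emph{Proc. IEEE International Symposium on Circuits and Systems}, 1989.

\bibitem{S78} D. Slepian. Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: the discrete case. \emph{Bell System Tech. J.}, 57, 1978.

\bibitem{TZ26} E. Tr\'elat and E. Zuazua. Two-term small-time spectral expansions for controllability Gramians. arXiv:2609.37077.

\bibitem{Z26} R. Zhang. Optimal extrapolation bounds for sparse Fourier sums. arXiv:2607.10501.

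\end{thebibliography}

\end{document}
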